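\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Lo}{\mathsf{Lo}}
\newcommand{\Hi}{\mathsf{Hi}}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\col}{col}

\title{Sharp Exponents in the Scale-Sensitive Hodges Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem of Shelah and Hodges bounds the Littlestone dimension of a binary class by a function of its threshold dimension, and this function was recently shown to be polynomial. We show that for real-valued classes no polynomial bound holds at any fixed ratio of scales, and that the growth rate changes in steps as the ratio increases. Let $\mathfrak D(k,\gamma,\delta)$ be the largest sequential fat-shattering dimension at scale $\gamma$ of a class with threshold dimension at most $k$ at scale $\delta$. For every integer $n\ge1$ we prove
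\[
 \mathfrak D(k,\gamma,\delta)=\exp\bigl((\log k)^{1+1/n+o(1)}\bigr)
 \qquad\text{when }2n+2\le\gamma/\delta<2n+3 .
\]
The same formula holds throughout $2n+1<\gamma/\delta<2n+3$ for classes whose ordinary fat-shattering dimension at one finer scale is at most $k$. The previous upper bound, due to Conant and Terry, was exponential in $k$. We show that exponential growth is necessary when $\gamma<3\delta$.

Although trees do not yield polynomially many thresholds, duality costs only one exponential. If a class has sequential fat-shattering dimension $d$ at scale $\delta$, then its dual has dimension $2^{O(d)}$ at every fixed scale $\gamma>2\delta$. This replaces a doubly exponential bound, and neither the single exponential nor the factor two can be improved. Our main upper bound samples levels of a shattered tree, shows that both extreme values occur often across some split, and joins threshold sequences by dependent random choice. The lower bound iterates a random coloring with rapidly decaying tails.
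\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

How much of the difficulty of online learning is explained by thresholds? For binary classes, the optimal mistake bound is the Littlestone dimension~\cite{Lit88}, the largest depth of a shattered tree. A long sequence of thresholds gives such a tree by binary search. Shelah~\cite{She78} proved a converse, and Hodges~\cite{Hod81} showed that a tree of depth $2^{k+1}-2$ contains $k$ thresholds. This correspondence underlies the stable regularity lemma~\cite{MS14} and the implication from private to online learning~\cite{ALMM19}. The exponential bound was recently replaced by $O(k^6)$~\cite{Poly26}.

For real-valued classes, the role of the Littlestone dimension is played by the sequential fat-shattering dimension $\sfat_\gamma$. It controls regret and uniform martingale laws of large numbers~\cite{RST15,BDR21}. By the dynamic Haussler lemma of Shao and Tao~\cite{ST26}, it is also the exponent in the number of causal experts needed to approximate the class. The corresponding threshold dimension $\thr_\delta$ is the largest length of a triangular pattern with gap $\delta$. For $0<\delta,\gamma\le1$ we study
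\[
 \mathfrak D(k,\gamma,\delta):=\sup\bigl\{\sfat_\gamma(\F):\ \F\subseteq[0,1]^{\X},\ \thr_\delta(\F)\le k\bigr\}.
\]
Conant and Terry~\cite{CT26a} proved that $\mathfrak D(k,\gamma,\delta)\le4^{k+1}$ when $\gamma\ge2\delta$, and that this change of scale is necessary. The binary theorem suggests that a polynomial bound should hold, perhaps after a further constant loss in scale. We show that it does not, and we identify the rate that replaces it.

\subsection{Our Contributions}

For integers $n\ge1$ and $k\ge16$, put
\[
 \Lambda_{2n+1}(k):=(\log k)^{1+1/n},\qquad
 \Lambda_{2n+2}(k):=\frac{(\log k)^{1+1/n}}{(\log\log k)^{1/n}} .
\]
We write $\fat_\eta$ for the ordinary fat-shattering dimension at scale $\eta$.

\begin{theorem}[Scale-sensitive Hodges theorem]\label{thm:intro}
Let $0<\delta,\gamma\le1$ and $s=\lfloor\gamma/\delta\rfloor\ge4$. There are positive constants $c_s,C_s,k_s$, depending only on $s$, such that
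\begin{equation}\label{eq:intro}
 c_s\Lambda_s(k)\le\log\mathfrak D(k,\gamma,\delta)\le C_s\Lambda_{s-1}(k)
 \qquad(k\ge k_s).
\end{equation}
If $\eta=\gamma-s\delta>0$ and the supremum is restricted to classes with $\fat_\eta(\F)\le k$, then its logarithm is $\Theta_s(\Lambda_s(k))$. Moreover, $\log\mathfrak D(k,\gamma,\delta)=\Theta(k)$ when $2\le\gamma/\delta<3$.
\end{theorem}

For $s=2n+2$, the two sides of \eqref{eq:intro} differ by a factor $O_s((\log\log k)^{1/n})$. This gives the exponent $1+1/n$ with no further assumption. The lower bound is superpolynomial for every $s$. It is attained by finite classes whose ordinary fat-shattering dimension is $O(\log^2k)$ at every scale.

The theorem leaves one main question open. For odd $s$, we obtain the exact exponent only under the bound on $\fat_\eta$; without it, our upper bound is one step too large. In particular, for $3\le\gamma/\delta<4$ we prove the lower bound $\exp(\Omega(\Lambda_4(k)))$, but the upper bound $\exp(O(\log^2k))$ requires the extra assumption.

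\paragraph{Duality.}
The dual class $\F^*$ consists of the maps $f\mapsto f(x)$. Earlier bounds on its sequential dimension pass through thresholds~\cite{DG22,CT26a}. Theorem~\ref{thm:intro} shows that this route cannot give a single exponential. A direct argument does: for $\gamma>2\delta$ and $d=\sfat_\delta(\F)$,
\[
 \sfat_\gamma(\F^*)\le\frac{C(d+1)^2\,9^d}{\gamma-2\delta}.
\]

\paragraph{Dynamic covering.}
Combining Theorem~\ref{thm:intro} with~\cite{ST26} bounds the global dynamic entropy of a class by a quasipolynomial function of its threshold dimension, uniformly in the horizon. No polynomial function suffices; see Corollary~\ref{cor:cover}.

\paragraph{Proof ideas.}
A shattered tree prescribes the value of a function only along its own path. The other values may fall inside any gap that we try to use for thresholds. We therefore work with $s$ disjoint gaps at once. A split of the tree is useless for one gap only if the off-path values have a very steep tail across that gap. Steepness compounds from one gap to the next, while the outermost tails must have mass at least $1/\mathrm{poly}(k)$. Comparing these two facts over about $s/2$ gaps produces the exponent.

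\subsection{Historical Context and Related Work}

Quantitative extractions of real-valued thresholds from trees were given by Daskalakis and Golowich~\cite{DG22} and by Anderson and Benedikt~\cite{AB25}, for variants of the definition. Conant and Terry~\cite{CT26a} improved these results and applied them to regularity lemmas for stable functions~\cite{CT26b}. We use their definition. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\caption{Bounds on $\log\mathfrak D(k,\gamma,\delta)$. The last column restricts to classes with $\fat_\eta\le k$, where $\eta=\gamma-\lfloor\gamma/\delta\rfloor\delta>0$.}\label{tab}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Ratio $\gamma/\delta$ & \cite{CT26a} & This work & This work, restricted\\
\midrule
$(0,2)$ & $\infty$ & & \\
$[2,3)$ & $O(k)$ & $\Theta(k)$ & $\Theta(k)$\\
$[3,4)$ & $O(k)$ & $\Omega(\Lambda_4)$ & $\Omega(\Lambda_4)$ and $O(\Lambda_3)$\\
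$[s,s+1)$, $s\ge4$ & $O(k)$ & $\Omega(\Lambda_s)$ and $O(\Lambda_{s-1})$ & $\Theta(\Lambda_s)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Dual dimensions.}
Answering a question of~\cite{DG22}, Conant and Terry~\cite[Corollary 1.13]{CT26a} proved a doubly exponential bound on the dual sequential fat-shattering dimension for $\gamma>2\delta$. Hatami and Lalov~\cite{HL26} then proved a single-exponential bound for binary classes. Our duality theorem is the real-valued counterpart of theirs.

\paragraph{Borrowed tools.}
Joining half graphs is an ingredient of the binary polynomial bound~\cite{Poly26}. Induction on a product of extremal quantities follows the method of Erd\H os and Hajnal~\cite{EH89}. We also use dependent random choice~\cite{FS11} and the disambiguation lemma of Alon, Hanneke, Holzman, and Moran~\cite{AHHM21}. Iterated substitution, which appears in our lower bound, is a classical construction in Ramsey theory~\cite{Abb72}.

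\section{Technical Overview}

We call a sequence of thresholds a \emph{ladder}. Divide the gap of a shattered tree into $s$ intervals, and color each value by the interval containing it. A ladder of \emph{type} $i$ has low values of color below $i$ and high values of color above $i$.

\subsection{Joining Ladders Across a Split}

Suppose that two sets of leaves see a fixed color at each level of one another's paths. A ladder in the first set can be followed by a ladder in the second, provided that the first uses levels of color above $i$ and the second uses levels of color below $i$. If these two kinds of levels have proportions $p$ and $q$, then a lower bound of the form $(\text{number of levels})^\alpha$ passes through the split when
\begin{equation}\label{eq:kraft}
 p^\alpha+q^\alpha\ge1 .
\end{equation}
Both extreme colors must have proportion at least $1/\mathrm{poly}(k)$ at most splits, since otherwise a single path carries a long ladder. If \eqref{eq:kraft} fails for every $i$, each step toward the middle color raises the tail mass to the power $\alpha$. This is contradictory once $\alpha^n\log k$ is a small constant.

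Making the colors fixed is the main difficulty. The class may be arbitrarily complicated at scales below $\delta$, so its functions cannot be clustered accurately enough. We instead keep only about $t^{0.1}$ of the $t$ levels and use dependent random choice. This may freeze the direction that a path takes at the sampled levels, whereas the argument for the lowest color needs left turns. We recover left turns by passing from the sampled levels back to all levels. This is the only step that uses $\fat_\eta$.

\subsection{The Matching Lower Bound}

We choose a color distribution for which $p^\alpha+q^\alpha\le1$ at every middle type. Independent colors would not work, because a single level whose color alternates many times across a gap already produces a long ladder. We therefore sample a coloring of only $B=k^{\Theta(1)}$ levels and substitute it into itself about $1/\alpha$ times. The two extreme colors are then inserted sparsely, each in place of its neighboring color.

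\section{Definitions and Main Results}

Classes are nonempty subsets of $[0,1]^{\X}$, and scales lie in $(0,1]$. Logarithms are natural unless a base is shown. For a binary string $a$, we write $a_{<j}$ and $a_{\le j}$ for its prefixes of lengths $j-1$ and $j$.

\subsection{Trees and Ladders}

\begin{definition}[Sequential fat-shattering dimension]
A \emph{$\gamma$-tree} of depth $t$ consists of instances $x_u\in\X$ and numbers $r_u$ for $u\in\{0,1\}^{<t}$, and functions $f_a\in\F$ for $a\in\{0,1\}^t$, such that for all $a$ and $j\in[t]$, with $u=a_{<j}$,
\[
 f_a(x_u)\le r_u\quad\text{if }a_j=0,\qquad f_a(x_u)\ge r_u+\gamma\quad\text{if }a_j=1.
\]
The supremum of these depths is $\sfat_\gamma(\F)$. We call $a$ a \emph{leaf} and $a_{<j}$ a \emph{node at level $j$}.
\end{definition}

The dimension $\fat_\gamma(\F)$ is defined in the same way, with $x_u$ and $r_u$ depending only on the level.

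\begin{definition}[Threshold dimension]
A \emph{$\delta$-ladder} of length $k$ consists of $x_1,\dots,x_k\in\X$, $f_1,\dots,f_k\in\F$, and $r_1,\dots,r_k\in[0,1]$ such that
\[
 f_q(x_p)\ge r_p+\delta\quad(p\le q),\qquad f_q(x_p)\le r_p\quad(p>q).
\]
The supremum of these lengths is $\thr_\delta(\F)$.
\end{definition}

A shattered set carries every pattern, so $\fat_\delta(\F)\le\thr_\delta(\F)$.

\subsection{Upper and Lower Bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
For each integer $s\ge3$ there is $C_s$ with the following property. If $\gamma\ge s\delta+\eta$, $\thr_\delta(\F)\le k$, and $\fat_\eta(\F)\le v$, where $k\ge16$ and $v\ge0$ are integers, then
\[
 \sfat_\gamma(\F)\le(v+1)^{20}\exp\bigl(C_s\Lambda_s(k)\bigr).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $s=2$ or $s\ge4$, and put $\Lambda_2(k)=k$. There are $c_s,k_s>0$ such that, whenever $\gamma<(s+1)\delta$ and $k\ge k_s$, some finite class satisfies
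\[
 \thr_\delta(\F)\le k,\qquad \sfat_\gamma(\F)\ge\exp\bigl(c_s\Lambda_s(k)\bigr),
\]
and $\fat_\eta(\F)\le k$ for every $\eta>0$. For $s\ge4$, the last bound can be replaced by $O(\log^2k)$.
\end{theorem}

These imply Theorem~\ref{thm:intro}. For the upper bound in \eqref{eq:intro}, apply Theorem~\ref{thm:upper} with $s-1$ in place of $s$, $\eta=\delta$, and $v=k$. For the restricted supremum, apply it with $s$ and $\eta=\gamma-s\delta$. The upper bound for $2\le\gamma/\delta<3$ is \cite[Theorem 1.11]{CT26a}, which states that a $2\delta$-tree of depth $\binom{2k}k-1$ yields a $\delta$-ladder of length $k$.

\subsection{Duality and Dynamic Covering}

\begin{theorem}[Single-exponential duality]\label{thm:dual}
There is a universal $C$ such that, if $\gamma>2\delta$ and $d=\sfat_\delta(\F)<\infty$, then
\[
 \sfat_\gamma(\F^*)\le\frac{C(d+1)^2\,9^d}{\gamma-2\delta}.
\]
There are classes with $\sfat_\delta(\F)\le d$ and $\sfat_\gamma(\F^*)\ge2^d$. If $\gamma<2\delta$, then $\sfat_\gamma(\F^*)$ is unbounded over classes with $\sfat_\delta(\F)\le2$.
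\end{theorem}

Let $N_p^{\mathrm{dyn}}(\F,\varepsilon,T)$ be the least size of a family of deterministic causal experts such that, on every instance sequence of length $T$, each $f\in\F$ is within normalized $\ell_p$ distance $\varepsilon$ of some expert. Shao and Tao~\cite{ST26} proved that this number is at most $(C/\varepsilon^p)^{\sfat_{\varepsilon/32}(\F)}$ for $1\le p<\infty$ and $0<\varepsilon<1/2$, with $C$ universal.

\begin{corollary}[Dynamic entropy from thresholds]\label{cor:cover}
Let $n\ge1$ be an integer, $1\le p<\infty$, $0<\varepsilon\le1/8$, and $\delta=\varepsilon/(64(n+1))$. If $\thr_\delta(\F)\le k$ and $k\ge16$, then for every $T$,
\[
 \log N_p^{\mathrm{dyn}}(\F,\varepsilon,T)\le\exp\bigl(C_n(\log k)^{1+1/n}\bigr)\log(C/\varepsilon^p).
\]
For all sufficiently large $k$, some such class and horizon satisfy $\log N_p^{\mathrm{dyn}}\ge\exp\bigl((\log k)^{1+1/(600n)}\bigr)$.
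\end{corollary}

\begin{proof}
For the upper bound, use \eqref{eq:intro} with $\gamma=\varepsilon/32$ and $s=2n+2$. For the lower bound, use Theorem~\ref{thm:lower} with $\gamma=8\varepsilon$ and $s=512(n+1)$. Let $T$ be the depth of the resulting tree, and present the instances along a uniformly random path $a$, with target $f_a$. On each round, a fixed expert errs by at least $\gamma/2$ with conditional probability at least $1/2$. Accuracy $\varepsilon$ allows at most $T/4$ such rounds. By the Azuma--Hoeffding inequality, this has probability at most $e^{-T/8}$. Hence at least $e^{T/8}$ experts are needed. Finally, $\Lambda_s(k)\ge(\log k)^{1+1/(511n)-o(1)}$.
\end{proof}

\section{Sampled Levels and Two-Sided Tails}

Fix the parameters of Theorem~\ref{thm:upper} and a $\gamma$-tree of depth $t$. We may assume that $t\ge(sk)^{C_0}$ for a sufficiently large universal constant $C_0$, since otherwise the theorem holds. For leaves $a,b$ and a level $j$, write
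\[
 M_j(b,a):=f_b(x_{a_{<j}})-r_{a_{<j}}.
\]
This depends on $a$ only through $a_{<j}$. If $b_{\le j}=a_{\le j}$, it is at most $0$ when $a_j=0$ and at least $\gamma$ when $a_j=1$. Define its \emph{color} by
\[
 \col_j(b,a):=1+\#\{i\in[s-1]:M_j(b,a)>\eta+i\delta\}\in[s].
\]
A color other than $1$ implies $M_j(b,a)>\delta+\eta$. A color other than $s$ implies $M_j(b,a)\le\gamma-\delta$. Put
\[
 L:=\log_2(t+1),\qquad N:=\lceil4k(v+1)L^2\rceil,\qquad R:=10k,\qquad N_0:=2skRN.
\]

\subsection{Transfer from Sampled Levels}

A partial class $V\subseteq\{0,1,*\}^{t}$ shatters a set of coordinates if it realizes every binary pattern on that set. We include the short proof of the following result of~\cite{AHHM21}.

\begin{lemma}[Disambiguation]\label{lem:disamb}
If $V$ shatters no set of more than $v$ coordinates, there are at most $2^{vL^2}$ binary vectors such that each member of $V$ agrees with one of them wherever it is defined.
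\end{lemma}

\begin{proof}
Let $\operatorname{sh}(W)$ count the sets shattered by $W$, so that $\operatorname{sh}(V)\le(t+1)^v$. If $W^0,W^1$ are the subclasses with values $0,1$ at coordinate $j$, then $\operatorname{sh}(W)\ge\operatorname{sh}(W^0)+\operatorname{sh}(W^1)$. Indeed, neither subclass shatters a set containing $j$, and a set shattered by both remains shattered by $W$ after adding $j$.

Read the coordinates of a target in order, starting with $W=V$. Predict the label $e$ maximizing $\operatorname{sh}(W^e)$, breaking ties in favor of zero. If the target is defined and differs from $e$, restrict to $W^{1-e}$ and output $1-e$. Otherwise output $e$. Each restriction retains the target and at least halves $\operatorname{sh}(W)$, so there are at most $vL$ restrictions. Their positions determine the output, giving at most $(t+1)^{vL}$ vectors.
\end{proof}

\begin{lemma}[Sampled levels]\label{lem:sample}
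There are $J\subseteq[t]$ and $A_*\subseteq\{0,1\}^t$, with $t^{0.1}/4\le|J|\le t^{0.1}$ and $|A_*|\ge2^{t-3t^{0.1}}$, such that every $a\in A_*$ has the following properties.
\begin{enumerate}
\item[(i)] $a_j=1$ for all $j\in J$.
\item[(ii)] Let $I\subseteq[t]$ be an interval and $Q$ a nonempty set of at most $k+1$ leaves. If at least $N$ levels $j\in I\cap J$ satisfy $\min_{b\in Q}M_j(b,a)>\delta+\eta$, then at least $t^{0.9}$ levels $j\in I$ satisfy $\min_{b\in Q}M_j(b,a)>\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $a$ uniformly. Put each $j$ with $a_j=1$ into $J$ independently with probability $\pi=t^{-0.9}$.

Fix $a$. Associate with each leaf $b$ the partial vector that is $1$ where $M_j(b,a)>\delta+\eta$ and $0$ where $M_j(b,a)\le\delta$. Since $\fat_\eta(\F)\le v$, Lemma~\ref{lem:disamb} supplies at most $2^{vL^2}$ subsets of $[t]$ such that, for each $b$, one of them lies between $\{j:M_j(b,a)>\delta+\eta\}$ and $\{j:M_j(b,a)>\delta\}$. There are at most $t^22^{(k+1)vL^2}$ intersections $E$ of an interval with $k+1$ of these subsets, allowing repetitions. If $|E|<t^{0.9}$, then
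\[
 \Pr\{|E\cap J|\ge N\}\le(\pi|E|)^N/N!\le2^{1-N}.
\]
A union bound shows that (ii) fails with probability at most $1/8$.

The size of $J$ is binomial with mean $t^{0.1}/2$, so it lies in the stated range with probability at least $7/8$. Fix a value of $J$ in that range for which (ii) has conditional probability at least $1/2$. Let $A_*$ consist of the leaves satisfying (i) and (ii). Given $J$, every leaf has conditional probability at most $(2-\pi)^{-(t-|J|)}\le2^{|J|-t+\pi t}$. Thus $|A_*|\ge2^{t-2t^{0.1}-1}$.
\end{proof}

\subsection{A Split with Both Extreme Colors}

A \emph{state} is a triple $(u,A,S)$, where $A\subseteq A_*$ is a nonempty set of leaves extending the string $u$, and $S\subseteq J$ is a nonempty set of levels greater than $|u|$. The \emph{deficiency} of $A$ below $u$ is
\[
 D(u,A):=t-|u|-\log_2|A|.
\]
We write $A[u']$ for the members of $A$ extending $u'$.

\begin{proposition}[Two-sided tails]\label{prop:tails}
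Let $(u,A,S)$ be a state with $D(u,A)\le t^{0.8}$ and $|S|\ge N_0$. There are a state $(u',U,S')$, with $U\subseteq A$ and $S'\subseteq S$, and maps $c,c':S'\to[s]$ such that:
\begin{enumerate}
\item[(i)] $D(u',U)\le D(u,A)+R$ and $|S'|\ge(1-\frac1{sk})|S|$;
\item[(ii)] each of $c,c'$ takes each of the values $1,s$ on at least a fraction $\xi:=1/(80sk^3)$ of $S'$;
\item[(iii)] at least a fraction $\frac12s^{-2|J|}$ of the pairs $(a,b)\in U^2$ satisfy
\begin{equation}\label{eq:pattern}
 \col_j(b,a)=c(j),\qquad\col_j(a,b)=c'(j)\qquad(j\in S').
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Put $D=D(u,A)$ and $g=\lfloor|S|/(skR)\rfloor\ge2N$. Divide the first $Rg$ elements of $S$ into consecutive groups $S_1,\dots,S_R$ of size $g$. Let $I_r$ be the smallest interval containing $S_r$, and let $\ell_r=\min S_r-1$.

Choose $a$ uniformly from $A$. Given $a$, choose $b_r$ uniformly from $A[a_{\le\ell_r}]$, independently for $r\in[R]$. Say that position $r$ \emph{lacks} color $i$ if fewer than $g/(2k+2)$ levels $j\in S$ with $j>\ell_r$ have $\col_j(b_r,a)=i$.

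\paragraph{The highest color.}
Suppose that positions $r_0<\dots<r_k$ lack color $s$. For each $p$, choose $j_p\in S_{r_p}$ at which none of $b_{r_0},\dots,b_{r_p}$ has color $s$. These leaves satisfy $M_{j_p}(\cdot,a)\le\gamma-\delta$. The leaves $b_{r_{p+1}},\dots,b_{r_k},a$ agree with $a$ through level $j_p$, and $a_{j_p}=1$. They therefore satisfy $M_{j_p}(\cdot,a)\ge\gamma$. The nodes at levels $j_0,\dots,j_k$ and the leaves $b_{r_1},\dots,b_{r_k},a$ form a $\delta$-ladder of length $k+1$, which is impossible. Hence at most $k$ positions lack color $s$.

\paragraph{The lowest color.}
For $r\in[R]$ and $Q\subseteq[r]$, define
\[
 E(r,Q):=\{j\in I_r:M_j(b_q,a)>\delta\text{ for all }q\in Q\}.
\]
Let $\mathsf{Bad}$ be the event that some $E(r,Q)$ has at least $t^{0.9}$ elements and $a_j=1$ on all of them.

Suppose that $\mathsf{Bad}$ fails and that positions $r_0<\dots<r_k$ lack color $1$. At least $g/2\ge N$ levels of $S_{r_p}$ have color greater than $1$ under all of $b_{r_0},\dots,b_{r_p}$. By Lemma~\ref{lem:sample}(ii), the set $E(r_p,\{r_0,\dots,r_p\})$ has at least $t^{0.9}$ elements. It therefore contains a level $j_p$ with $a_{j_p}=0$. Then $M_{j_p}(b_{r_q},a)$ exceeds $\delta$ for $q\le p$ and is at most $0$ for $q>p$. Reversing the indices gives a ladder of length $k+1$. Thus, outside $\mathsf{Bad}$, at most $k$ positions lack color $1$.

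\paragraph{Bounding the exceptional event.}
Consider a reference law in which $a$ is a uniform extension of $u$, and each $b_r$ is $a_{\le\ell_r}$ followed by independent uniform bits. Given those bits, membership of $j$ in $E(r,Q)$ is determined by $a_{<j}$, while $a_j$ is a fresh fair bit. The reference probability of $\mathsf{Bad}$ is therefore at most $R2^{R-t^{0.9}}$.

Call a string $u'$ extending $u$ \emph{thin} if $|A[u']|<2^{t-|u'|-D-R}$. The thin strings of any one length account for at most a fraction $2^{-R}$ of $A$. If no $a_{\le\ell_r}$ is thin, the actual probability of $(a,b_1,\dots,b_R)$ is at most $2^{(R+1)(D+R)}$ times its reference probability. Consequently,
\[
 \Pr(\mathsf{Bad})\le R2^{-R}+R2^{R+(R+1)(t^{0.8}+R)-t^{0.9}}\le\frac1{50}.
\]

\paragraph{Choosing the split.}
The expected number of positions lacking an extreme color is at most $2k+R/50=0.22R$. Fix $r$ for which this has probability at most $0.22$. The pair $(a,b_r)$ is exchangeable. With probability at least $1-0.44-2^{-R}>1/2$, the string $a_{\le\ell_r}$ is not thin and neither ordering of the pair lacks an extreme color.

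Choose a value $u'$ of this string for which the conditional probability is at least $1/2$. Put $U=A[u']$ and $S'=\{j\in S:j>\ell_r\}$, so that (i) holds. Given $u'$, the pair is uniform on $U^2$, and there are at most $s^{2|J|}$ possible pairs $(c,c')$. The most common one among the successful pairs gives (iii). It satisfies (ii) because $g/(2k+2)\ge\xi|S|$.
\end{proof}

\section{Ladder Concatenation and the Main Upper Bound}

\subsection{Choosing a Gap}

\begin{lemma}[A useful gap]\label{lem:gap}
There is $a_s>0$ such that the following holds with $\alpha=a_s\log k/\Lambda_s(k)\le1$. If $c,c'$ satisfy Proposition~\ref{prop:tails}(ii), then, after possibly interchanging them, some $i\in\{2,\dots,s-1\}$ satisfies
\begin{equation}\label{eq:gap}
 \Pr\{c>i\}^\alpha+\Pr\{c'<i\}^\alpha\ge1,
\end{equation}
where the probabilities refer to a uniform element of $S'$.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:gap} fails for every $i$ and both orderings. Put $n=\lfloor(s-1)/2\rfloor$ and $w_i=\min\{\Pr\{c\le i\},\Pr\{c'\le i\}\}$. Since $z\le z^\alpha$ on $[0,1]$, failure at $i$ gives $w_i\ge w_{i-1}^\alpha$. As $w_1\ge\xi$, we obtain $w_n^\alpha\ge\xi^{\alpha^n}$. The same argument from the other end shows that $\Pr\{c>s-n\}^\alpha$ and $\Pr\{c'>s-n\}^\alpha$ are at least $\xi^{\alpha^n}$. Note that $\log(1/\xi)=O_s(\log k)$.

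If $s=2n+1$, then $\alpha^n=a_s^n/\log k$. For small $a_s$ we have $\xi^{\alpha^n}\ge1/2$, so \eqref{eq:gap} holds at $i=n+1$.

If $s=2n+2$, then $\alpha^n=a_s^n\log\log k/\log k$ and $\log(1/\alpha)\ge(\log\log k)/(2n)$. For small $a_s$ we have $\xi^{\alpha^n}\ge\alpha$. When $\Pr\{c>n+1\}\ge1/2$, take $i=n+1$. Otherwise interchange $c,c'$ and take $i=n+2$. In both cases the left side of \eqref{eq:gap} is at least $2^{-\alpha}+\alpha\ge1$. This is a contradiction.
\end{proof}

\subsection{Compatible Sets of Leaves}

We use the following standard form of dependent random choice~\cite{FS11}.

\begin{lemma}[Common neighbors]\label{lem:drc}
Let $1\le|U|\le2^t$, let $G\subseteq U^2$ have density at least $2^{-\beta}$, and let $q,K\ge1$ be integers. There is $U_0\subseteq U$ with $|U_0|\ge2^{-\beta q-1}|U|$ such that every $K$-tuple from $U_0$ has at least $2^{-\beta-(Kt+1)/q}|U|$ common out-neighbors.
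\end{lemma}

\begin{proof}
Choose $q$ independent uniform elements of $U$, and consider their common in-neighbors. By convexity, the expected size of this set is at least $2^{-\beta q}|U|$. A $K$-tuple with too few common out-neighbors lies in it with probability at most $2^{-\beta q-Kt-1}$. The expected number of such tuples is thus at most $2^{-\beta q-1}$. Delete one element from each.
\end{proof}

For a state $z=(u,A,S)$ and $2\le i\le s-1$, let $T_i(z)$ be the largest $m$ for which there are $a^1,\dots,a^m,b^1,\dots,b^m\in A$ and $j_1,\dots,j_m\in S$ with
\[
 \col_{j_p}(b^q,a^p)>i\quad(p\le q),\qquad\col_{j_p}(b^q,a^p)<i\quad(p>q).
\]
Such a configuration is a $\delta$-ladder, so $T_i(z)\le k$. Also $T_i(z)\ge1$, because $\col_j(a,a)=s$ for $a\in A$ and $j\in S$. Shrinking $A$ and $S$ cannot increase $T_i$.

\begin{lemma}[Concatenation]\label{lem:concat}
Let $z=(u,A,S)$ satisfy the hypotheses of Proposition~\ref{prop:tails}. There are states $z_e=(u',U_e,S_e)$ for $e\in\{0,1\}$, with $U_e\subseteq A$ and $S_e\subseteq S$, and an index $i$, such that
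\[
 D(u',U_e)\le D(u,A)+t^{0.7},\qquad T_i(z)\ge T_i(z_0)+T_i(z_1),\qquad
 |S_0|^\alpha+|S_1|^\alpha\ge\bigl((1-\tfrac1{sk})|S|\bigr)^\alpha.
\]
\end{lemma}

\begin{proof}
Take $u',U,S',c,c'$ from Proposition~\ref{prop:tails}, and let $G$ be the set of pairs satisfying \eqref{eq:pattern}. Interchanging $c,c'$ transposes $G$, so we may assume \eqref{eq:gap}. Put $S_0=\{c>i\}$ and $S_1=\{c'<i\}$. Both sets are nonempty, and the last inequality of the lemma follows.

Apply Lemma~\ref{lem:drc} with $\beta=1+2t^{0.1}\log_2s$, $q=\lceil\sqrt t\,\rceil$, and $K=2k$ to obtain $U_0$. Choose a configuration attaining $T_i(z_0)$. It uses at most $2k$ elements of $U_0$. Let $U_1$ be the set of their common out-neighbors. Both deficiencies exceed $D(u,A)$ by at most
\[
 R+\max\{\beta q+1,\ \beta+(2kt+1)/q\}\le t^{0.7}.
\]
Now choose a configuration attaining $T_i(z_1)$. By \eqref{eq:pattern}, each of its leaves has color greater than $i$ at each node of the first configuration. Likewise, each leaf of the first has color less than $i$ at each node of the second. Listing the first configuration before the second proves the middle inequality.
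\end{proof}

\subsection{The Product Potential}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put
\[
 \Sigma(z):=\sum_{i=2}^{s-1}T_i(z)\le sk,\qquad\Pi(z):=\prod_{i=2}^{s-1}T_i(z)\le k^s,\qquad\kappa:=\Bigl(1-\frac1{sk}\Bigr)^{-1}.
\]
Call $z=(u,A,S)$ \emph{admissible} if $D(u,A)\le(sk+1-\Sigma(z))t^{0.7}$. Such a state has deficiency at most $t^{0.8}$. We prove by induction on $\Sigma(z)$ that every admissible state satisfies
\begin{equation}\label{eq:potential}
 |S|\le N_0\,\kappa^{\Sigma(z)}\,\Pi(z)^{1/\alpha}.
\end{equation}
This is immediate if $|S|<N_0$. Otherwise take $z_0,z_1$ from Lemma~\ref{lem:concat}. Each has $\Sigma(z_e)\le\Sigma(z)-1$, so each is admissible. Superadditivity in type $i$ and monotonicity in the other types give $\Pi(z)\ge\Pi(z_0)+\Pi(z_1)$. The induction hypothesis yields
\[
 (|S|/\kappa)^\alpha\le|S_0|^\alpha+|S_1|^\alpha\le\bigl(N_0\kappa^{\Sigma(z)-1}\bigr)^\alpha\,\Pi(z),
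\]
which is \eqref{eq:potential}.

The state $(\varnothing,A_*,J)$ is admissible, and $\kappa^{sk}\le4$. Therefore $t^{0.1}/4\le4N_0k^{s/\alpha}$. Since $N_0=O(sk^3(v+1)t^{0.05})$, we obtain
\[
 t\le\bigl(Csk^3(v+1)k^{s/\alpha}\bigr)^{20}.
\]
Finally, $k^{1/\alpha}=\exp(\Lambda_s(k)/a_s)$ and $\Lambda_s(k)\ge\log k$.
\end{proof}

\section{Single-Exponential Duality}

A dual tree is easier to build than a ladder, because each of its instances must be correct only on the queries along one branch. We use the Ramsey lemma for trees of Hodges, in the form of \cite[Lemma 2.6]{CT26a}: every $m$-coloring of the nodes of a complete binary tree of depth $m(t-1)+1$ has a monochromatic sub-tree of depth $t$ that respects left and right descendants.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:dual}]
The roles of instances and functions are symmetric. It therefore suffices to assume $\sfat_\delta(\F^*)\le d$ and bound $\sfat_\gamma(\F)$.

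Cover $[0,1]$ by $m=\lceil1/(\gamma-2\delta)\rceil$ intervals of length $\gamma-2\delta$, and color each node $u$ by an interval containing $r_u$. A $\gamma$-tree of depth $mt$ then yields a tree of depth $t$ and a number $r$ such that on-path values are at most $r-\delta$ at left turns and at least $r+\delta$ at right turns. Put $h=2d+1$ and $N=\lceil(h+3)\log_2(2t+1)\rceil$. We show that $t<3^hN$, which implies $t=O((d+1)^29^d)$.

\paragraph{A path with turns in both directions.}
For a leaf $a$, let $b^\ell$ be $a_{\le\ell}$ followed by zeros. For $j>\ell$, put $\sigma(\ell,j)=\mathbf 1\{f_{b^\ell}(x_{a_{<j}})\ge r\}$. Call a set of levels \emph{simple} if it is cut out of an interval $I$ by at most $h$ conditions $\sigma(\ell,j)=e$ with $\ell<\min I$. There are at most $t^2(2t+1)^h$ descriptions of such sets. For each description, membership of $j$ depends only on $a_{<j}$. For uniform $a$, the probability that the set has at least $N$ elements, all with the same value of $a_j$, is thus at most $2^{1-N}$. By a union bound, we may fix $a$ such that every simple set of size at least $N$ contains both a left turn and a right turn.

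\paragraph{Building the dual tree.}
Suppose $t\ge3^hN$. Starting with $[t]$, split a simple set of size at least $3^iN$ as follows. Let $\ell$ be its $(3^{i-1}N)$th element. Its \emph{early child} consists of the elements up to $\ell$. Its \emph{late child} consists of the later elements $j$ on which $\sigma(\ell,j)$ takes its more common value $e$. Both children have size at least $3^{i-1}N$. Label the split by the query $f_{b^\ell}$ and the color $e$.

This produces a tree of depth $h$, which has a monochromatic sub-tree of depth $d+1$. If its color is $0$, choose a right turn from each final set. At every query of the sub-tree, the chosen nodes on the early side have value at least $r+\delta$, and those on the late side have value below $r$. If its color is $1$, choose left turns. The early values are then at most $r-\delta$ and the late values at least $r$. In either case $\sfat_\delta(\F^*)\ge d+1$, a contradiction.
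\end{proof}

\section{Matching Lower Bounds}

\subsection{Tree Classes and Small Ratios}

Let $c(\ell,j)\in[s]$ be given for $1\le\ell<j\le t$. For a leaf $a\in\{0,1\}^t$ and a node $x\in\{0,1\}^{j-1}$ at level $j$, define
\[
 \chi(a,x):=\begin{cases}(s+1)a_j,&\text{if $x$ is a prefix of $a$},\\
 c(\ell,j),&\text{if $x$ and $a$ first differ at position $\ell$}.\end{cases}
\]
The \emph{tree class} of $c$ consists of the functions $f_a=\gamma\chi(a,\cdot)/(s+1)$ on the set of nodes. It has $\sfat_\gamma\ge t$. The values of $f_a$ on $v$ given nodes are determined by the longest prefix that $a$ shares with one of them, together with the next bit of $a$. There are at most $2vt$ possibilities, so $\fat_\eta=O(\log t)$ for every $\eta>0$.

Let $\Lo$ and $\Hi$ be disjoint sets of colors. A \emph{chain} of length $K$ consists of leaves $a^0,\dots,a^K$ and nodes $x_1,\dots,x_K$ with
\[
 \chi(a^q,x_p)\in\Hi\quad(p\le q),\qquad\chi(a^q,x_p)\in\Lo\quad(p>q).
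\]
It has \emph{type} $i$ if $\Lo$ and $\Hi$ are the colors below and above $i$. Keeping $a^0$ and any collection of pairs $(x_p,a^p)$ gives another chain.

Assume $\gamma<(s+1)\delta$. At each node of a $\delta$-ladder other than the first, the low and high colors differ by at least two. Grouping these nodes by a color in between gives
\begin{equation}\label{eq:types}
 \thr_\delta\le1+s\cdot\max\{\text{length of a chain of type }i:\ i\in[s]\}.
\end{equation}
Complementing all bits and reversing the order turns a chain of type $i$ for $c$ into a chain of type $s+1-i$ for $s+1-c$. We call this operation \emph{reflection}.

\begin{lemma}[Chains of extreme type]\label{lem:extreme}
In a chain of type $1$, let $j_p$ be the level of $x_p$, and let $\ell_p$ be the first position at which $a^p$ and $a^0$ differ. Then
\[
 \ell_K\le j_K<\ell_{K-1}\le j_{K-1}<\dots<\ell_1\le j_1,
\]
and $\chi(a^q,x_p)=c(\ell_q,j_p)\ge2$ for all $p<q$.
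\end{lemma}

\begin{proof}
Color $0$ occurs only at a left turn of a leaf's own path. Hence every $x_p$ is a prefix of $a^0$, and for $p<K$ the leaf $a^p$ agrees with $a^0$ through level $j_{p+1}$. It does not agree through level $j_p$, since $\chi(a^p,x_p)\ne0$. Thus $j_{p+1}<\ell_p\le j_p$, and the formula for $\chi$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $s=2$]
Choose the entries of $c$ independently and uniformly from $\{1,2\}$. By Lemma~\ref{lem:extreme} and reflection, a chain of length $K$ of either type exists with probability at most $2t^{2K}2^{-\binom K2}$. This is less than one for $K=\lceil4\log_2t\rceil+3$. By \eqref{eq:types}, we may take $t=2^{\Omega(k)}$.
\end{proof}

\begin{proof}[Proof of the remaining assertions of Theorem~\ref{thm:dual}]
The $2^d$ coordinate functions on $\{0,1\}^{2^d}$ have dimension at most $d$, while their dual shatters $2^d$ points.

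For $\gamma<2\delta$, consider the tree class with $s=1$. Its dimension at scale $\gamma$ is at least $t$. We claim that its dual has dimension at most two at scale $\delta$. A gap of $\delta$ requires colors $0$ and $2$. In a dual tree of depth three, the high side of the first query would therefore contain four right turns of one path. The next query would have color $0$ on two of them. This is impossible, because it leaves that path at the earlier one.
\end{proof}

\subsection{The Base Coloring}

From now on $s\ge4$, the integer $B$ is sufficiently large, and implicit constants depend only on $s$. Put $n=\lfloor(s-1)/2\rfloor$ and $\alpha=\log B/\Lambda_s(B)$. Note that $\log\log B=O(\alpha\log B)$.

\begin{lemma}[Steep tails]\label{lem:steep}
There is a random color $Y\in\{2,\dots,s-1\}$, with the same law as $s+1-Y$, such that $w:=\Pr\{Y=2\}\ge B^{-O(\alpha)}$ and
\begin{equation}\label{eq:steep}
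 \Pr\{Y<i\}^\alpha+\Pr\{Y>i\}^\alpha\le1\qquad(3\le i\le s-2).
\end{equation}
\end{lemma}

\begin{proof}
We specify $w_i=\Pr\{Y\le i\}$ for $2\le i\le s/2$ and extend by symmetry. Set $w_{n+1}=1/2$ if $s$ is even and $w_n=2^{-1/\alpha}$ if $s$ is odd. Then set $w_{i-1}=(\alpha w_i)^{1/\alpha}$. For $i\le s/2$, inequality \eqref{eq:steep} follows from $(1-w_i)^\alpha\le1-\alpha w_i$. For odd $s$ and $i=n+1$ it is an equality. Symmetry gives the other cases.

The recursion gives $\log(1/w_2)=O(\alpha^{1-n}\log\log B)$ for even $s$, and $\log(1/w_2)=O(\alpha^{1-n})$ for odd $s$. In each case this is $O(\alpha\log B)$.
\end{proof}

Choose $c_0(u,u')$ independently with the law of $Y$ for $1\le u<u'\le B$. For $2\le i\le s-2$, define
\[
 \Lo_i:=\{0,\dots,\max(i-1,2)\},\qquad\Hi_i:=\{i+1,\dots,s+1\}.
\]
Each of these sets has probability at most $1-w$ under $Y$.

A \emph{test} of size $r$ assigns one of $\Lo_i,\Hi_i$ to each of $r$ distinct elements of $[B]$. Its \emph{mass} is the product of the $r$ corresponding probabilities. An element $u'$ \emph{passes} the test if it exceeds each tested $u$ and $c_0(u,u')$ lies in the set assigned to $u$. For fixed $i$, the probability that some test of mass at most $B^{-4}$ is passed by as many elements as its size is at most
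\[
 \sum_{r\ge1}(2B)^rB^rB^{-4r}\le4B^{-2}.
\]
Fix $c_0$ such that this occurs for no $i$, either in $c_0$ or in its reflection. Put
\[
 r_0:=\Bigl\lceil\frac{4\log B}{w}\Bigr\rceil,\qquad G:=9r_0^2B^{4\alpha},\qquad
 \theta_2:=\frac1{r_0},\qquad\theta_i:=1\quad(i\ge3).
\]
Both $r_0$ and $G$ are $B^{O(\alpha)}$.

\begin{lemma}[Weighted decision trees]\label{lem:base}
Fix $2\le i\le s-2$ and a finite binary tree with labels in $[B]$ that strictly increase away from the root. The test of a vertex $z$ assigns $\Hi_i$ to the label of each ancestor where the path to $z$ turns left, and $\Lo_i$ where it turns right. Call $z$ \emph{consistent} if its label passes its test. If $\rho(z)$ counts the right turns on this path, then
\[
 \sum_{z\text{ consistent}}\theta_i^{\rho(z)}\le G.
\]
\end{lemma}

\begin{proof}
Call $z$ \emph{shallow} if its test has mass greater than $B^{-4}$. Its depth is then less than $r_0$. For $i\ge3$, inequality \eqref{eq:steep} shows that the $\alpha$th powers of the masses at any one depth sum to at most one. There are thus at most $B^{4\alpha}$ shallow vertices at that depth. For $i=2$, the total weight at a depth below $r_0$ is at most $(1+1/r_0)^{r_0}<3$. In both cases the shallow vertices have total weight at most $3r_0B^{4\alpha}$.

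Every other vertex lies in the subtree of a nonshallow child $z'$ of a shallow vertex. Consistent vertices have distinct labels: comparable ones by monotonicity, and incomparable ones because their tests conflict. All consistent labels in the subtree of $z'$ pass the test of $z'$, so there are fewer than $r_0$ of them. Each has weight at most that of the parent of $z'$. The total is at most $(1+2r_0)\cdot3r_0B^{4\alpha}\le G$.
\end{proof}

\subsection{Substitution}

Identify $[B^h]$ with $[B]^h$ in lexicographic order. For $\ell<j$, let $u<u'$ be their digits at the first place where they differ, and set $\bar c_h(\ell,j)=c_0(u,u')$. The levels with first digit $u$ form \emph{block} $u$. For a node $x_p$ of a chain, let $\rho_p$ be the number of distinct positions at which the leaves $a^0,\dots,a^{p-1}$ first differ from $x_p$. Leaves extending $x_p$ contribute nothing.

\begin{lemma}[Chains after substitution]\label{lem:subst}
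Let $2\le i\le s-2$. Every chain for $(\Lo_i,\Hi_i)$ in the tree class of $\bar c_h$ satisfies
\[
 \sum_p\theta_i^{\rho_p}\le2B^2(G+1)^h,
\]
and has at most $Bh+1$ nodes at any one level.
\end{lemma}

\begin{proof}
For $h=0$ there are only two leaves, so a chain has at most one node. Let $h\ge1$, and consider a chain of length $K\ge1$.

\paragraph{Splitting a chain.}
Let $u$ be the first block in which its leaves are not all equal. Every node distinguishes two leaves. It therefore extends their common prefix before block $u$, and its level lies in a block $u'\ge u$. Call the node \emph{late} if $u'>u$. A late node has color $c_0(u,u')$ on every leaf that differs from it in block $u$, and at least one such leaf exists. Call it \emph{high} or \emph{low} according as this color lies in $\Hi_i$ or $\Lo_i$.

Let $p$ be the largest index of a late high node, or $0$ if there is none. The leaves $a^0,\dots,a^{p-1}$ have low colors on $x_p$, so they agree with it through block $u$. Hence $x_1,\dots,x_{p-1}$ are late and extend the same prefix. A leaf with a different prefix has index at least $p$, so these nodes are all high. Similarly, let $p'$ be the smallest index of a late low node, or $K+1$ if there is none. Then $a^{p'},\dots,a^K$ agree through block $u$, and $x_{p'},\dots,x_K$ are late and low.

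In particular $p<p'$. Removing $x_p$ and $x_{p'}$, when they exist, leaves a \emph{left}, a \emph{middle}, and a \emph{right} chain, any of which may have no nodes. The middle nodes have levels in block $u$. Restricting strings to that block turns the middle chain into a chain for $\bar c_{h-1}$.

\paragraph{The recursion.}
Apply this splitting repeatedly to the left and right chains, as long as they have nodes. We obtain a binary tree labeled by the blocks $u$, with increasing labels. The block of every node in the chain at a vertex $z$ passes the test of $z$. Incomparable vertices therefore have nodes in different blocks. The tree has at most $B$ terminal vertices and depth less than $B$, so it has at most $B^2$ vertices. At most $2B^2$ nodes are removed in total.

If the middle chain at $z$ has a node, then $z$ is consistent. Each right turn on the way to $z$, at a vertex labeled $u$, supplies an earlier leaf that first differs from all nodes of this chain in block $u$. Their values of $\rho_p$ in the original chain therefore exceed those in the middle chain by at least $\rho(z)$. If $W_h$ denotes the largest weight of a chain for $\bar c_h$, then Lemma~\ref{lem:base} gives $W_h\le GW_{h-1}+2B^2$. This proves the first assertion.

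For the second, keep only the nodes at one level. Either they all lie in the middle chain, or they are all late and of the same kind. In the latter case, splitting removes one node and passes the rest to a single chain with a larger label. This happens at most $B$ times before $h$ decreases.
\end{proof}

\subsection{Inserting the Extreme Colors}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $s\ge4$]
Set $h=\lfloor1/\alpha\rfloor$ and $t=B^h$, and define
\[
 W:=2B^2(G+1)^h,\qquad K_2:=\lceil3Wr_0^{8h}\rceil,\qquad\pi:=\frac1{6K_2B},\qquad K_1:=\Bigl\lceil\frac{36W\log t}{\pi}\Bigr\rceil.
\]
The numbers $W,K_1,K_2$ are all $B^{O(1)}$. Mark each pair $\ell<j$ independently with probability $\pi$. Obtain $c$ from $\bar c_h$ by changing each marked $2$ to $1$ and each marked $s-1$ to $s$. We bound the chains of types $1,\dots,s-2$ for $c$. Reflection handles types $s-1$ and $s$.

\paragraph{Types $3,\dots,s-2$.}
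Such a chain is also a chain for $(\Lo_i,\Hi_i)$ in the class of $\bar c_h$. By Lemma~\ref{lem:subst}, its length is at most $W$.

\paragraph{Type $2$.}
Such a chain is a chain for $(\Lo_2,\Hi_2)$ in the class of $\bar c_h$. If its length is at least $(Bh+1)K_2$, then Lemma~\ref{lem:subst} lets us pass to a chain of length $K=K_2$ with distinct levels. By the same lemma, at most $Wr_0^{8h}\le K/3$ of its nodes have $\rho_p\le8h$. Thus $\sum_p\rho_p\ge4hK$.

Each position counted by $\rho_p$ gives an entry of $c$ equal to $1$, which must be marked. Among the $2K+1$ strings of the chain, first differences occur at no more than $2K$ positions. Hence some submatrix with at most $2K$ rows and $K$ columns contains at least $4hK$ marks. This has probability at most
\[
 t^{3K}\binom{2K^2}{4hK}\pi^{4hK}\le t^{3K}B^{-4hK}=t^{-K}.
\]

\paragraph{Type $1$.}
Take a chain of length $K=K_1$, with $\ell_p,j_p$ as in Lemma~\ref{lem:extreme}. Join $p<q$ by an edge when $\bar c_h(\ell_q,j_p)=2$. If $p_1<\dots<p_m$ is an independent set, then the leaves $a^0,a^{p_2},a^{p_4},\dots$ and the nodes $x_{p_1},x_{p_3},\dots$ give a chain of length $\lfloor m/2\rfloor$ for $(\Lo_2,\Hi_2)$ in the class of $\bar c_h$. All its low colors are $0$, so every $\rho_p$ is zero. Therefore $m\le2W+1\le3W$. By Tur\'an's theorem, the graph has at least
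\[
 \frac{K^2}{6W}-\frac K2\ge\frac{K^2}{12W}
\]
edges. They correspond to distinct entries of $\bar c_h$, and by Lemma~\ref{lem:extreme} none is marked. The graph depends only on the sequence $(\ell_p,j_p)$ and not on the marks. A union bound shows that such a chain exists with probability at most
\[
 t^{2K}\exp\bigl(-\pi K^2/(12W)\bigr)\le t^{-K}.
\]

The failure probabilities, including those for the reflected types, sum to less than one. For a successful choice of marks, \eqref{eq:types} gives $\thr_\delta\le B^{C}$ for a constant $C=C(s)$. Taking $B=\lfloor k^{1/C}\rfloor$ yields
\[
 \thr_\delta\le k,\qquad\log\sfat_\gamma\ge h\log B=\Omega(\Lambda_s(k)),\qquad\fat_\eta=O(\log t)=O(\log^2k).\qedhere
\]
\end{proof}

\section*{AI Disclosure}
An AI system produced the results and the text of this paper. The proofs have not been checked by a human referee or a proof assistant.

\end{document}
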